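# How the Gains and the Noise Sensitivity of High-Gain Observers Grow with the Order of a Triangular System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observer of Astolfi and Marconi raises its high-gain parameter only to the power 2, whatever the order $n$ of the system. This leaves open how large its coefficients must be. For single-output triangular systems with time-varying nonlinearities of Lipschitz constant one, we tune it so that its gains are at most $\exp(C\sqrt n)$ and its noise amplification is at most $\exp(Cn^{3/2})$. Both exponents are optimal for large $n$, in the following senses. An observer of any dimension that evaluates the model at its estimate, and is otherwise linear with model-independent coefficients, needs gains $\exp(c\sqrt n)$ to converge uniformly over the class. For one explicit system with inputs, every observer with at most $\exp(c\sqrt n)$ bits of memory amplifies noise by at least $\exp(cn^{3/2})$.

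**Index Terms.** High-gain observers, low-power observers, measurement noise, fundamental limitations.

## I. Introduction

This note studies the cost, as a function of $n$, of estimating the state of
$$
\dot x_i=x_{i+1}+\varphi_i(t,x)+d_i(t),\quad i=1,\dots,n,\qquad y=x_1+\nu(t). \tag{1}
$$
Here $x_{n+1}:=0$, $d$ is a bounded disturbance and $\nu$ is a bounded noise. The known function $\varphi$ is measurable in $t$, $\varphi(t,0)$ is locally bounded, and
$$
|\varphi_i(t,x)-\varphi_i(t,x')|\le L\max_{j\le i}|x_j-x_j'| .
$$
We then write $\varphi\in\mathcal T_n(L)$. The time dependence accounts for known inputs, and (1) is the usual normal form of uniformly observable control-affine systems [2].

Throughout, $|\cdot|$ is the maximum norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the supremum over time. The letters $c,C$ denote positive absolute constants, which may change from line to line.

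The classical high-gain observer [2], [3] is
$$
\dot{\hat x}_i=\hat x_{i+1}+\varphi_i(t,\hat x)+\ell^ik_i(y-\hat x_1). \tag{2}
$$
It converges when $\ell$ exceeds a threshold $\ell^\star$. The power $\ell^n$ makes it hard to implement when $\ell$ or $n$ is large. Astolfi and Marconi [1] therefore introduced an observer of dimension $2n-2$, extended to triangular systems in [5], [6]. For (1) it reads
$$
\begin{aligned}
\dot\xi_{i1}&=\xi_{i2}+\varphi_i(t,\hat x)+\ell k_{i1}(\xi_{i-1,2}-\xi_{i1}),\\
\dot\xi_{i2}&=\xi_{i+1,2}+\varphi_{i+1}(t,\hat x)+\ell^2k_{i2}(\xi_{i-1,2}-\xi_{i1}),
\end{aligned}\qquad i=1,\dots,n-1, \tag{3}
$$
with $\xi_{0,2}:=y$, $\xi_{n,2}:=0$ and $\hat x=(\xi_{11},\dots,\xi_{n-1,1},\xi_{n-1,2})$.

Later work removed peaking [6], proposed cascade structures [4], [7], lowered the threshold [8], [9], and analysed high-frequency noise [10]. In these results $n$ is fixed, and its influence is absorbed in constants. In [1], for instance, $\ell^\star$ is proportional to the norm of the solution of a Lyapunov equation of size $2n-2$. Lower bounds on peaking are known for linear systems [11]. To our knowledge, the optimal growth in $n$ has not been determined for (1), either for the gains or for the noise amplification.

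We prove the following for $L=1$ and large $n$.

- The observer (3) can be tuned with gains $\exp(C\sqrt n)$ and noise amplification $\exp(Cn^{3/2})$ (Proposition 1).
- Consider observers that use the model only through $\varphi(t,\hat x)$ and are otherwise linear. Uniform convergence over the class requires gains $\exp(c\sqrt n)$, even with arbitrary dimension and time-varying coefficients (Proposition 2).
- For one system with inputs, noise amplification $\exp(cn^{3/2})$ is unavoidable for every observer with at most $\exp(c\sqrt n)$ bits of memory, whatever its structure (Proposition 3).
- An estimator that stores a window of past data exactly achieves $\exp(Cn\log n)$ (Proposition 4). So the preceding bound is a cost of limited memory.

The tuning matters: with coincident poles, (2) needs $\ell\ge\exp(cn)$ (Section IV). Our lower bounds use nonlinearities on intermediate lines of (1), and Propositions 2 and 3 use fast time variation. They do not apply to the subclass of [1], in which only $\varphi_n$ is nonzero. Proposition 1 does apply to it.

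Three ideas are borrowed from other fields. The pulses of Section II exploit the effect that makes the constants in Landau's inequality on a half-line exponentially large [12]. Lemma 3 is a continuous-time version of high-order sigma-delta modulation [13]. The entropy step in Proposition 3 is the standard argument for the index problem of one-way communication [14].

## II. Main Result

The tuning places the slow poles in a geometric progression with ratio close to one. It rests on the next lemma, proved in Appendix A. For $N\ge1$ let
$$
q=e^{-1/\sqrt N},\qquad \mu=e^{-\sqrt N},\qquad K_0=N^3e^{7\sqrt N},
$$
$$
\mathcal P(\lambda)=\prod_{j=0}^{N-1}(\lambda+q^j)=\sum_{i=0}^Np_i\lambda^{N-i},\qquad b_i=\frac{p_i}{p_{i-1}} .
$$
Define $Z\in\mathbb R^{N\times N}$ by $(Zz)_i=b_i(z_{i+1}-z_1)$, with $z_{N+1}:=0$.

**Lemma 1.** *We have $\mu/(2\sqrt N)\le b_i\le N$, and $|e^{Zt}|\le K_0e^{-\mu t}$ for $t\ge0$.*

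Let $\tilde\xi_{i1}=\xi_{i1}-x_i$ and $\tilde\xi_{i2}=\xi_{i2}-x_{i+1}$, so that $|\hat x-x|\le|\tilde\xi|$.

**Proposition 1.** *For every $n\ge2$ there are coefficients $0<k_{i1},k_{i2}\le e^{C\sqrt n}$ such that, for all $L$, all $\varphi\in\mathcal T_n(L)$ and all $\ell\ge\max\{1,L\}$, the solutions of (1), (3) satisfy*
$$
|\tilde\xi(t)|\le e^{Cn^{3/2}}\Big(\ell^{n-1}e^{-\ell t}|\tilde\xi(0)|+\max_i\ell^{n-1-i}\|d_i\|_\infty+\ell^{n-1}\|\nu\|_\infty\Big). \tag{4}
$$

**Proof.** Take $N=n-1$, $\alpha=16n^3K_0/\mu$ and
$$
k_{i1}=\Theta\alpha,\qquad k_{i2}=\Theta^2\alpha b_i,
$$
with $\Theta$ fixed below. Put $\bar\ell=\Theta\ell$ and $w_i=\bar\ell^{\,i-1}p_{i-1}$, and rescale the error as
$$
\varepsilon_{i1}=\tilde\xi_{i1}/w_i,\qquad \varepsilon_{i2}=\tilde\xi_{i2}/(\bar\ell w_i).
$$
Let $z_i=\varepsilon_{i2}$, $f_1=-\alpha\varepsilon_{11}$, and $f_i=\alpha(z_{i-1}/b_{i-1}-\varepsilon_{i1})$ for $i\ge2$. Then $\dot\varepsilon=\bar\ell\mathcal M\varepsilon+v$, where $v$ collects the terms in $\varphi,d,\nu$ and
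$$
(\mathcal M\varepsilon)_{i1}=z_i+f_i,\qquad(\mathcal M\varepsilon)_{i2}=b_i(z_{i+1}+f_i).
$$

We first bound $e^{\mathcal Mt}$. With $\eta_i=f_i+z_1$, the equation $\dot\varepsilon=\mathcal M\varepsilon$ becomes
$$
\dot z=Zz+\operatorname{diag}(b_i)\eta,\qquad\dot\eta=\alpha(S-I)\eta+\dot z_1(1,\dots,1)^\top,
$$
where $S$ is the lower shift. Since $(n/N)^N\le3$,
$$
|e^{\alpha(S-I)t}|=e^{-\alpha t}\sum_{l<N}\frac{(\alpha t)^l}{l!}\le3e^{-\alpha t}e^{\alpha tN/n}=3e^{-\alpha t/n}.
$$
Define the norms
$$
V_1(z)=\sup_{t\ge0}e^{\mu t}|e^{Zt}z|,\qquad V_2(\eta)=\sup_{t\ge0}e^{\alpha t/n}|e^{\alpha(S-I)t}\eta| .
$$
They satisfy $|z|\le V_1\le K_0|z|$ and $|\eta|\le V_2\le3|\eta|$. Almost everywhere along solutions,
$$
\dot V_1\le-\mu V_1+K_0NV_2,\qquad\dot V_2\le-\frac\alpha nV_2+3N(2V_1+V_2).
$$
By the choice of $\alpha$, the function $V=V_1+\mu V_2/(12N)$ obeys $\dot V\le-\mu V/2$. The map $\varepsilon\mapsto(z,\eta)$ and its inverse have norms at most $e^{C\sqrt n}$, by Lemma 1. Hence
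$$
|e^{\mathcal Mt}|\le K_1e^{-\mu t/2},\qquad1\le K_1\le e^{C\sqrt n}.
$$

Now set $\Theta=4K_1N/\mu$. The coefficients are then at most $e^{C\sqrt n}$. Also $\Theta b_i\ge1$, so $w_i$ is nondecreasing and $w_i\ge\ell^{i-1}$. The triangular Lipschitz condition and $b_i\le N$ give
$$
|v|\le LN|\varepsilon|+U,\qquad U=\max_i\ell^{1-i}\|d_i\|_\infty+\bar\ell\alpha N\|\nu\|_\infty .
$$
Since $\bar\ell\mu/2-K_1LN\ge\ell$, Gronwall's inequality yields
$$
|\varepsilon(t)|\le K_1e^{-\ell t}|\varepsilon(0)|+K_1U/\ell. \tag{5}
$$
Finally $|\varepsilon|\le|\tilde\xi|\le(\Theta N)^N\ell^{n-1}|\varepsilon|$, and (4) follows. ◁

For the converse, consider observers of any finite dimension of the form
$$
\dot\xi=F(t)\xi+G(t)y+H(t)\varphi(t,\hat x),\qquad\hat x=Q(t)\xi+R(t)y. \tag{6}
$$
The matrices are measurable, locally bounded and independent of $\varphi$. The *gain* of (6) is
$$
g=\sup_t\max\{1,|F(t)|,|G(t)|,|Q(t)|,|R(t)|\}.
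$$
Both (2) and (3) have this form. For $L=\ell=1$, Proposition 1 gives $g\le e^{C\sqrt n}$.

**Proposition 2.** *There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and every observer (6) with $g\le e^{c\sqrt n}$. For each $t_1>0$ there are $\varphi\in\mathcal T_n(1)$, affine in $x$, and an initial state with $|x(0)|\le e^{2\sqrt n}$, such that $\xi(0)=0$, $d=0$ and $\nu=0$ give*
$$
|\hat x(t_1)-x(t_1)|\ge1 .
$$
*In particular, the observer does not converge uniformly over $\mathcal T_n(1)$.*

The proof uses a family of trajectories that are temporarily hidden from the output. Let $m=\lfloor\sqrt n\rfloor$, $J=\lfloor m/60\rfloor$, and
$$
a_j=2^{-m(J-j)(J-j-1)/2}\ \ (0\le j\le J),\qquad
T_j=\Big(\frac{(2m)!\,a_{j-1}}{a_{j+1}}\Big)^{1/(2m)}\ \ (1\le j<J).
$$
Write $j^*=\min\{j,J-1\}$. Since $a_J=a_{J-1}=1$, we have $a_{j^*}=a_j$. Put $h=T_1/(144m^3)$, and call the intervals $I_k=[kh,(k+1)h)$ *slots*.

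Consider the chain of integrators with $J$ input *channels*,
$$
\dot x_{jm}=x_{jm+1}+\delta_j(t)\quad(1\le j\le J),\qquad\dot x_i=x_{i+1}\quad\text{for all other }i. \tag{7}
$$
A *pulse* $\pi$ of level $j\in\{1,\dots,J-1\}$ has a birth time $t_\pi\in(T_j/8)\mathbb Z$ with $t_\pi>-T_j$. It is *alive* on $[t_\pi,t_\pi+T_j)$ and *dead* afterwards. While it is alive, its input is
$$
\delta^\pi_{j+1}=\frac{a_{j+1}}{16},\qquad\delta^\pi_{j-1}=-\frac{a_{j+1}}{16}\frac{(t-t_\pi)^{2m}}{(2m)!},
$$
the second formula being omitted if $j=1$. All other values of $\delta^\pi$ are zero. Let $X^\pi$ be the corresponding solution of (7) that vanishes before $t_\pi$.

At each $t\ge0$, eight pulses of each level are alive. Let $\pi_j(t)$ be the oldest one of level $j$, and put $\zeta_j(t)=X^{\pi_j(t)}_{jm}(t)$. The next lemma is proved in Appendix B.

**Lemma 2.** *For large $n$:*

*(a) $T_j/8$ is a multiple of $h$, $T_j\le2m$, $a_{j+1}/a_j=2^{m(J-j-1)}$, and*
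$$
2m2^{-J}\le T_1\le6m2^{-J},\qquad\frac{2^{-J}}{72m^2}\le h\le\frac{2^{-J}}{24m^2}.
$$

*(b) $|\delta^\pi_i|\le a_i/16$. While a pulse $\pi$ of level $j$ is alive, $|X^\pi|\le e^{2m}/16$, $|X_1^\pi|\le a_0/16$, and $X_i^\pi=0$ unless $(j-1)m<i\le(j+1)m$.*

*(c) For $t\ge0$, $\zeta_j(t)\ge2^{m/4}a_j$, and every other living pulse of level $j$ has $|X^\pi_{jm}(t)|\le(7/8)^m\zeta_j(t)$.*

**Proof of Proposition 2.** By Lemma 2(a), we can choose $c$ so that $gT_1\le1$.

*Step 1: reduction to a linear map.* Given an input $\delta$ vanishing before time $-2m$, solve (7) from rest. For $t\ge0$, solve $\dot\xi=F\xi+Gx_1$ with $\xi(0)=0$, and put $\hat x=Q\xi+Rx_1$. This defines a causal linear map $\mathcal E\delta=x-\hat x$.

It suffices to find $\delta$ with $|\delta|\le1$ at negative times, $|(\mathcal E\delta)(t_1)|\ge1$, and
$$
|\delta_i(t)|\le|(\mathcal E\delta)_{i^*m}(t)|,\qquad t\ge0,\quad i=1,\dots,J. \tag{8}
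$$
Indeed, then $|x(0)|\le e^{2m}$ and $\delta_i=D_i(t)(\mathcal E\delta)_{i^*m}$ with $|D_i|\le1$. Regard $\hat x(t)$ as a fixed function of time, and set
$$
\varphi_{im}(t,x')=D_i(t)\big(x'_{i^*m}-\hat x_{i^*m}(t)\big),
$$
with all other components zero. Then $\varphi\in\mathcal T_n(1)$ and $\varphi(t,\hat x(t))=0$, so $(x,\xi)$ solves (1), (6).

*Step 2: two bounds on $\mathcal E$.* If $x_1$ vanishes before $t-T_1$, then $gT_1\le1$ gives
$$
|\hat x(t)|\le3g\sup_{s\le t}|x_1(s)|. \tag{9}
$$
Suppose that $\delta$ acts only on channel $i$, and only in the slot $I_k$ containing $t$. On that slot, $|x_1|\le h^{im-1}\int_{I_k}|\delta|$. Moreover, $|x_{jm}|\le h^{(i-j)m}\int_{I_k}|\delta|$ if $j\le i$, and $x_{jm}=0$ otherwise. Since $3gh\le1$, (9) gives
$$
|(\mathcal E\delta)_{jm}(t)|\le2h^{m\max\{i-j,0\}}\int_{I_k}|\delta|. \tag{10}
$$

A *piece* is a nonzero restriction of one $\delta^\pi$ to one channel and one slot. Each slot carries at most $16J$ pieces, and each pulse has at most $4m/h$ pieces.

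Fix $t\ge0$ and $j<J$, and let $\pi=\pi_j(t)$. If $j\ge2$, then $X^\pi_1$ vanishes up to time $t$. If $j=1$, then (9) bounds the observer's response to $\pi$ by $3ga_0/16\le a_1$. In both cases
$$
|(\mathcal E\delta^\pi)_{jm}(t)|\ge(2^{m/4}-1)a_j .
$$
By (10) and $h^ma_{j+1}\le a_j$, the pieces of $\pi$ in the current slot contribute at most $2a_j$. Hence, for large $n$, some piece $\beta$ in an *earlier* slot satisfies
$$
|(\mathcal E\beta)_{jm}(t)|\ge\frac h{4m}(2^{m/4}-3)a_j\ge32Ja_j. \tag{11}
$$

*Step 3: a random input.* Consider the slots up to the one containing $t_1$, and set $\delta=0$ afterwards. In each of these slots, independently, draw a fair sign $\varsigma_k$. Independently of the sign, select at most one piece of the slot, each with probability $1/(16J)$.

If no piece is selected, put $\delta=0$ on $I_k$. If $\beta$ is selected, put $\delta=\varsigma_kv_\beta\beta$ there. The function $v_\beta(t)\ge0$ will depend only on the draws in earlier slots, and will have mean one for each $t$. For $k<0$ take $v_\beta=1$.

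For a piece $\beta$ of $I_k$, let $\chi_\beta=\varsigma_k\mathbf 1\{\beta\text{ is selected}\}$. Independence of the signs gives, on all slots already constructed,
$$
\mathbb E[\chi_\beta\delta(t)]=\beta(t)/(16J). \tag{12}
$$

We now construct slot $k\ge0$. For $t\in I_k$, let $\bar e(t)$ be the response under $\mathcal E$ to the part of $\delta$ preceding $I_k$. With $\beta$ from (11), linearity and (12) give
$$
\mathbb E|\bar e_{jm}(t)|\ge\big|\mathbb E[\chi_\beta\bar e_{jm}(t)]\big|\ge2a_j,\qquad1\le j<J. \tag{13}
$$
For a piece $\beta$ of $I_k$ on channel $i$, define
$$
w(t)=\frac{|\bar e_{i^*m}(t)|}{\mathbb E|\bar e_{i^*m}(t)|},\qquad
\tilde v(t)=\Big(w(t)-2\int_{I_k}w\Big)_+,\qquad
v_\beta(t)=\frac{\tilde v(t)}{\mathbb E\tilde v(t)} .
$$
Here $\mathbb E\tilde v\ge1-2h\ge1/2$. If this piece is selected, then $|\delta_i|\le2a_i\tilde v\le2a_iw$. By (10) and (13),
$$
|(\mathcal E\delta)_{i^*m}(t)|\ge\Big(2a_iw(t)-4a_i\int_{I_k}w\Big)_+=2a_i\tilde v(t)\ge|\delta_i(t)| .
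$$
Thus (8) holds for every outcome.

Finally, $\bar e(t_1)$ is the conditional mean of $(\mathcal E\delta)(t_1)$ given the earlier slots. So (13) with $j=J-1$ gives $\mathbb E|(\mathcal E\delta)(t_1)|\ge2$, and some outcome has all the properties required in Step 1. ◁

## III. About the Sensitivity of Finite-Memory Observers to Measurement Noise

We now drop the structure (6) and allow the observer to be designed for one particular system. That system is (1) with $d=0$, with $3J$ known scalar inputs, and with
$$
\varphi_{jm}=\operatorname{sign}(u_{j1})\min\Big\{|u_{j1}|,\ \big(u_{j3}-|x_{j^*m}-u_{j2}|\big)_+\Big\},\qquad j=1,\dots,J. \tag{14}
$$
All other components of $\varphi$ vanish. For every measurable, locally bounded input, $\varphi\in\mathcal T_n(1)$.

A *$B$-bit observer* is a recursion
$$
\xi_{k+1}=\Phi_k\big(\xi_k,(u,y)|_{I_k}\big),\qquad\hat x(kh)=\Psi_k(\xi_k),\qquad\xi_k\in\{0,1\}^B,
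$$
with $\xi_0$ fixed and with arbitrary maps $\Phi_k,\Psi_k$. Computation within a slot is unrestricted. The definition therefore covers every deterministic digital implementation with $B$ bits of memory, at any sampling rate. We say that the observer has *noise gain* $\gamma$ if
$$
|\hat x(kh)-x(kh)|\le\gamma\big(e^{-kh}|x(0)|+\|\nu\|_\infty\big)+\tfrac12 \tag{15}
$$
for all $k$ and all inputs, whenever $\|\nu\|_\infty\le1$ and $|x|\le e^{n^{3/2}}$ on $[0,kh]$. The range restriction and the term $1/2$ allow for finite word length.

**Proposition 3.** *For large $n$ and the system (1), (14):*

*(i) every $B$-bit observer with $B\le e^{c\sqrt n}$ and noise gain $\gamma$ has $\gamma\ge e^{cn^{3/2}}$;*

*(ii) the observer of Proposition 1, rounded at the times $kh$, achieves $\gamma\le e^{Cn^{3/2}}$ with $B\le Cn^{5/2}$.*

Let $M=2^{\lfloor m/9\rfloor}$, and divide each slot into $M$ equal *subslots*. The next lemma, proved in Appendix C, imitates a bounded input of (7) using one sign per channel and slot.

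**Lemma 3.** *Let $n$ be large, and let $\bar x$ solve (7) for $t\ge0$ with inputs $|\bar\delta_j|\le a_j$. For every channel $j$ and every $k\ge0$, prescribe one subslot of $I_k$. There are signs $\varsigma_{jk}$ with the following property. If $\delta_j=3Ma_j\varsigma_{jk}$ on the prescribed subslots and $\delta_j=0$ elsewhere, the solution of (7) with $x(0)=\bar x(0)$ satisfies*
$$
|x_1-\bar x_1|\le a_0,\qquad|x_{jm}-\bar x_{jm}|\le a_j\quad(1\le j\le J).
$$

**Proof of Proposition 3.** For (i), choose $c$ so that $B\le2^J$. In each slot the input will present $M$ signs per channel, only one of which acts on the system. The output reveals which one only later, and the observer cannot store them all.

*Step 1: the trajectory.* Give the pulses independent labels $\sigma_\pi$, uniform on $\{1,\dots,M\}$. Put
$$
\bar x(t)=\sum_\pi\frac{\sigma_\pi}MX^\pi(t),\qquad Y(t)=\sum_{\pi\text{ dead at }t}\frac{\sigma_\pi}MX^\pi(t).
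$$
At most 16 pulses act on a channel at any time, so the inputs of $\bar x$ satisfy $|\bar\delta_j|\le a_j$. Let $r_{jk}$ be the label of $\pi_{j^*}(kh)$. Apply Lemma 3 with subslot number $r_{jk}$. The resulting signs $\varsigma_{jk}$ and trajectory $x$ are functions of the labels.

Let the measurement be $y=Y_1$. Lemmas 2(b) and 3 give
$$
\|\nu\|_\infty\le2a_0,\qquad|x(0)|\le e^{2m}.
$$
Take $K=\lceil2^J/h\rceil\le73m^24^J$. On $[0,Kh]$, integration of (7) gives
$$
|x|\le3(e^{2m}+3M)2^{(J+1)Jm}\le e^{n^{3/2}} .
$$

Among living pulses, only those of levels $j$ and $j-1$ affect coordinate $jm$. Those of level $j-1$ contribute at most $ma_j$ in total. Thus, for $t\in I_k$, $j<J$ and large $n$,
$$
\Big|x_{jm}-Y_{jm}-\frac{r_{jk}}M\zeta_j\Big|\le7(7/8)^m\zeta_j+(m+1)a_j\le\frac{\zeta_j}{4M},
\qquad3Ma_j\le\frac{\zeta_j}{4M}. \tag{16}
$$
We used Lemma 2(c), $\log_2(8/7)>1/9$ and $1/4>2/9$.

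*Step 2: the input.* For each slot draw a table $W^k\in\{\pm1\}^{J\times M}$ of fair signs, independent of each other and of the labels. To *plant* the table means to overwrite each entry $W^k_{j,r_{jk}}$ by $\varsigma_{jk}$. On subslot $r$ of $I_k$, set
$$
u_{j1}=3Ma_jW^k_{j,r},\qquad u_{j2}=Y_{j^*m}+\frac rM\zeta_{j^*},\qquad u_{j3}=\frac{\zeta_{j^*}}{2M}.
$$
By (16), the value of (14) at $x(t)$ is $u_{j1}$ if $r=r_{jk}$, and zero otherwise. When all tables are planted, $x$ therefore solves (1), (14).

*Step 3: planting has little effect on the memory.* For $0\le k\le K$, let experiment $k$ feed the observer with these signals $(u,y)$, planting only the tables of index at least $k$. Experiment $0$ consists of true solutions of the system.

At time $Kh$, choose the $r\in\{1,\dots,M\}$ for which $Y_{(J-1)m}+r\zeta_{J-1}/M$ is nearest to $\hat x_{(J-1)m}$, breaking ties by a fixed rule. Call the outcome a *success* if $r=r_{J-1,K}$. By (16), an estimation error smaller than one implies success. In experiment $K$, the data and $Y(Kh)$ are independent of $r_{J-1,K}$, so success has probability $1/M$.

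To compare experiments $k$ and $k+1$, condition on the tables of index below $k$ and on the labels of the pulses dead at time $kh$. This fixes $\xi_k$, and it fixes $Y$ on $I_k$. So $\xi_{k+1}=f(W)$ for a fixed function $f$ of the table $W$ used in slot $k$. The vector $\mathbf r=(r_{1k},\dots,r_{Jk})$ is independent of the conditioning.

For a fixed value of $\mathbf r$, let $W_{\mathbf r}$ denote the $J$ entries it selects. Let $\mathcal I(\mathbf r)$ be the mutual information between $W_{\mathbf r}$ and $f(W)$ when $W$ is uniform. The $M$ shifts $\mathbf r+(l,\dots,l)$ modulo $M$ select disjoint, hence independent, sets of entries. The corresponding mutual informations therefore sum to at most the entropy of $f(W)$, which is at most $B\log2$. All these shifts have the same law, so
$$
\mathbb E\,\mathcal I(\mathbf r)\le B/M .
$$

Planting amounts to conditioning a uniform table on one of the $2^J$ equally likely values of $W_{\mathbf r}$. For each such value, the relative entropy of the conditional law of $f(W)$ with respect to its unconditional law is at most $2^J\mathcal I(\mathbf r)$. By Pinsker's and Jensen's inequalities, the total variation distance between these laws, averaged over the labels, is at most $(2^JB/M)^{1/2}$.

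Given all labels and $\xi_{k+1}$, the two experiments continue in the same way. Their success probabilities thus differ by at most $(2^JB/M)^{1/2}$. Summing over $k$, the success probability in experiment $0$ is at most
$$
\frac1M+\frac{73m^28^J}{\sqrt M}.
$$
This tends to zero, because $3J\le m/20<m/18$.

Some true solution therefore has error at least one at time $Kh$. By (15),
$$
\gamma\,\big(e^{2m-2^J}+2a_0\big)\ge\tfrac12 .
$$
For large $n$ this gives $\gamma\ge1/(6a_0)\ge e^{cn^{3/2}}$, which proves (i).

For (ii), take $\ell=1$ and $\xi(0)=0$. At each time $kh$, round every state to a multiple of $\varrho=e^{-C'n^{3/2}}$. Each rounding changes $\varepsilon$ by at most $\varrho$, so it adds at most $K_1\varrho e^{-(t-kh)}$ to (5) for $t\ge kh$. These terms sum to at most $2K_1\varrho/h$. For a large absolute constant $C'$, (15) follows with $\gamma\le e^{Cn^{3/2}}$. On the admissible range the $2n-2$ states are bounded by $e^{Cn^{3/2}}$, so each needs at most $Cn^{3/2}$ bits. ◁

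The next result shows that a restriction on memory is needed in part (i).

**Proposition 4.** *Let $n$ be large, $\varphi\in\mathcal T_n(1)$ and $d=0$. Any two solutions of (1) on $[t-2,t]$ satisfy*
$$
|x(t)-x'(t)|\le n^{5n}\sup_{[t-2,t]}|x_1-x_1'| .
$$
*Consequently, the solution whose output best fits $y$ in the supremum norm on this window estimates $x(t)$ within $2n^{5n}\|\nu\|_\infty$.*

**Proof.** Shift the window to $[-1,1]$ and let $z=x-x'$. Since $|\dot z|\le2|z|$, we have $e^{-2}|z(0)|\le|z|\le e^2|z(0)|$ on the window. Put
$$
\chi(t)=\big(e^{-n^2|t|}-e^{-n^2}\big)_+,\qquad v=\chi z,\qquad\omega=2n^2(1+n^2).
$$
Then $\dot v_i=v_{i+1}+\psi_i$, where $\psi$ is supported in $[-1,1]$ and
$$
|\psi_i|\le(1+n^2)\max_{j\le i}|v_j|+n^2e^{-n^2}|z| .
$$
The Fourier transforms at a frequency $s\ne0$ satisfy
$$
\hat v_k=(\mathrm is)^{k-1}\hat v_1-\sum_{j<k}(\mathrm is)^{k-1-j}\hat\psi_j=\sum_{j\ge k}(\mathrm is)^{k-1-j}\hat\psi_j .
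$$
Use the first expression for $|s|\le\omega$ and the second for $|s|>\omega$. For $\Sigma=\sum_k\omega^{1-k}\|v_k\|_{L^2}$, Plancherel's identity gives
$$
\Sigma\le n\|v_1\|_{L^2}+n\sum_j\omega^{-j}\|\psi_j\|_{L^2}\le n\|v_1\|_{L^2}+\tfrac12\Sigma+Ce^{-n^2}|z(0)| .
$$
On the other hand, $\|\chi\|_{L^2}\ge c/n$, so $\Sigma\ge c\,\omega^{1-n}|z(0)|/n$. For large $n$ the term in $e^{-n^2}$ can be absorbed. The claim follows from $\omega\le4n^4$ and $|z(1)|\le e^2|z(0)|$. ◁

## IV. Example: The Classical Observer with Coincident Poles

Consider (2) with the common choice $k_i=\binom ni$ and $\ell\ge1$. Let $r=\lfloor n/4\rfloor$. Suppose the observer converges for the two linear systems with $\varphi_{r+1}=\pm x_{r+1}$ and all other components of $\varphi$ zero. In the open right half-plane, the characteristic equations of the two error systems are $\mathcal G(\lambda)=\pm1$, where
$$
\mathcal G(\lambda)=\frac1{\lambda(\lambda+\ell)^n}\sum_{l=0}^r\binom nl\ell^l\lambda^{n-l}.
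$$
So $\mathcal G$ omits the values $\pm1$ there. Also $|\mathcal G(\ell)|\le1$.

By Schottky's theorem, a holomorphic function with these two properties is bounded at any point by a constant depending only on the hyperbolic distance of that point from $\ell$. Hence $|\mathcal G(\ell e^{\mathrm i\pi/3})|\le C$. At that point each term of the sum has at most one third of the modulus of the next, so
$$
C\ge\frac1{2\ell\,3^{n/2}}\binom nr\ge\frac c{\ell\sqrt n}\Big(\frac4{3^{5/4}}\Big)^n .
$$
Since $4>3^{5/4}$, we get $\ell\ge e^{cn}$ for large $n$. The last gain $\ell^n$ is then at least $e^{cn^2}$.

Now take instead $k_i=p_i$ from Lemma 1, with $N=n$. Without noise or disturbances, the variables $z_i=(\hat x_i-x_i)/(\ell^{i-1}p_{i-1})$ obey $\dot z=\ell Zz+v$. For $\varphi\in\mathcal T_n(1)$ we have $|v|\le|z|$ as soon as $\ell b_i\ge1$ for all $i$. So $\ell=2K_0/\mu\le e^{C\sqrt n}$ suffices for the whole class. Table 1 collects the results.

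| Observer | Gain for uniform convergence on $\mathcal T_n(1)$ |
|---|---|
| Classical (2), coincident poles | at least $e^{cn^2}$ |
| Classical (2), poles of Lemma 1 | at most $e^{Cn^{3/2}}$ |
| Low-power (3), tuning of Proposition 1 | at most $e^{C\sqrt n}$ |
| Any observer (6) | at least $e^{c\sqrt n}$ |

Table 1: Growth of the gain for large $n$.

## V. Conclusions

For time-varying triangular systems, limiting the power of $\ell$ cannot make the gains polynomial in the order. Among observers of the form (6), the least gain that ensures uniform convergence on $\mathcal T_n(1)$ has logarithm of order $\sqrt n$. For the system (14) and any memory between $Cn^{5/2}$ and $e^{c\sqrt n}$ bits, the least noise gain has logarithm of order $n^{3/2}$. The structure of [1], with geometrically spaced slow poles, attains both orders at once.

The results are asymptotic. Our constants $c$ and $C$ are far apart, and the lower bounds are proved only for very large $n$. It remains open whether they persist for slowly varying inputs, and whether Proposition 2 extends to observers that evaluate the model at several points.

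## Appendix

### A. Proof of Lemma 1

Let $(q)_i=\prod_{l=1}^i(1-q^l)$ and $\Omega=1/(q)_\infty$. Comparison with an integral gives
$$
\log\Omega\le-\sqrt N\int_0^\infty\log(1-e^{-s})\,ds=\frac{\pi^2}6\sqrt N .
$$
The $q$-binomial theorem gives $p_i=q^{i(i-1)/2}(q)_N/\big((q)_i(q)_{N-i}\big)$. Therefore
$$
q^{i(i-1)/2}\le p_i\le\Omega q^{i(i-1)/2},\qquad b_i=q^{i-1}\frac{1-q^{N-i+1}}{1-q^i}.
$$
The bounds on $b_i$ follow from $1-q\ge1/(2\sqrt N)$ and $1-q^N\le N(1-q)$.

In the coordinates $r_i=p_{i-1}z_i$, the equation $\dot z=Zz$ reads $\dot r_i=r_{i+1}-p_ir_1$. For the eigenvalue $\lambda=-q^j$, a left eigenvector has entries $\lambda^{N-k}$, $k=1,\dots,N$. A right eigenvector has entries
$$
\rho_i=\sum_{l<i}p_l\lambda^{i-1-l}=-\sum_{l\ge i}p_l\lambda^{i-1-l}.
$$
Their scalar product is $\mathcal P'(\lambda)$. The corresponding spectral projector of $Z$ thus has entries
$$
\frac{\rho_i}{p_{i-1}}\cdot\frac{p_{k-1}\lambda^{N-k}}{\mathcal P'(\lambda)} .
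$$

The sequence $\theta_l=q^{l(l-1)/2}|\lambda|^{N-l}$ is nondecreasing for $l\le j$ and nonincreasing for $l\ge j$. Use the first formula for $\rho_i$ if $i-1\le j$, and the second otherwise. In either case $|\rho_i||\lambda|^{N-i+1}\le N\Omega\theta_{i-1}$, so $|\rho_i|\le N\Omega p_{i-1}$. Furthermore,
$$
p_{k-1}|\lambda|^{N-k}\le\frac{\Omega\theta_j}{|\lambda|},\qquad
|\mathcal P'(\lambda)|=(q)_j(q)_{N-1-j}\frac{\theta_j}{|\lambda|}\ge\frac{\theta_j}{\Omega^2|\lambda|}.
$$
Each entry of each of the $N$ projectors is therefore at most $N\Omega^4$ in modulus. Since $q^j\ge\mu$, we obtain $|e^{Zt}|\le N^3\Omega^4e^{-\mu t}\le K_0e^{-\mu t}$. ◁

### B. Proof of Lemma 2

The definition of $a_j$ gives the stated ratio, and $a_{j-1}a_{j+1}=2^{-m}a_j^2$. Also $T_j=\tau2^{j-J+1/2}$, where $\tau=((2m)!)^{1/(2m)}\in[2m/e,2m]$. Part (a) follows.

At age $s<T_j$, a pulse of level $j$ has
$$
X^\pi_{(j+1)m+1-l}=\frac{a_{j+1}}{16}\frac{s^l}{l!},\qquad l=1,\dots,2m .
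$$
The entry with $l=2m$ is at most $a_{j-1}/16$. If $j\ge2$, the input $\delta_{j-1}^\pi$ cancels this entry in (7), so all lower coordinates remain zero. This proves (b).

The oldest living pulse has age $s\in[7T_j/8,T_j)$. Taking $l=m+1$ and using the definition of $T_j$,
$$
\zeta_j\ge\Big(\frac78\Big)^{m+1}\frac{T_j}{16(m+1)}\binom{2m}m^{1/2}2^{-m/2}a_j .
$$
Now $\binom{2m}m\ge4^m/(2m+1)$, $T_j\ge2^{-m/60}$, and $\frac12-\log_2\frac87-\frac1{60}>\frac14$. So $\zeta_j\ge2^{m/4}a_j$ for large $n$. Every other living pulse of level $j$ has age at most $s-T_j/8\le7s/8$, which completes (c). ◁

### C. Proof of Lemma 3

Let $\omega=2^J$, so that $24m^2\omega h\le1$. Let $\kappa$ be the function with Laplace transform $(s/(s+\omega))^m-1$. In terms of Laguerre polynomials,
$$
\kappa(t)=-\omega e^{-\omega t}L^{(1)}_{m-1}(\omega t),\qquad\dot\kappa(t)=\omega^2e^{-\omega t}L^{(2)}_{m-1}(\omega t).
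$$
We use the inequality $|L_k^{(a)}(t)|\le\binom{k+a}ke^{t/2}$, valid for $a,t\ge0$ [15, 22.14.13]. It gives
$$
\|\kappa\|_{L^1}\le2m,\qquad|\kappa(0)|+\|\dot\kappa\|_{L^1}\le2m^2\omega .
$$

Put $\Delta=x-\bar x$. We choose the signs for $j=J,J-1,\dots,1$, assuming that $|\Delta_{jm+1}|\le a_j$. This holds for $j=J$, since $\Delta_{Jm+1}=0$.

Define $\rho$ by the Volterra equation
$$
\rho=\delta_j-v,\qquad v=\bar\delta_j-\Delta_{jm+1}+\kappa*\rho,
$$
and let $P(t)=\int_0^t\rho$. Slot by slot, choose $\varsigma_{jk}=-1$ if $P(kh)\ge0$, and $\varsigma_{jk}=1$ otherwise.

As long as $|P|\le12a_jh$, we have
$$
|\kappa*\rho|=|\kappa(0)P+\dot\kappa*P|\le a_j,
$$
and hence $|v|\le3a_j$. The input $\delta_j$ has integral $3a_jh\varsigma_{jk}$ over $I_k$. The increment of $P$ over that slot therefore lies between $0$ and $6a_jh\varsigma_{jk}$. By induction, $|P|\le6a_jh$ at the ends of slots and $|P|\le9a_jh$ inside them. By continuity, the bound $12a_jh$ is never reached.

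Since $\dot\Delta_{jm}=\rho+\kappa*\rho$, we have $\Delta_{jm}=P+\kappa*P$. Thus $|\Delta_{jm}|\le12(1+2m)a_jh\le a_j$.

Integrating $m-1$ more times shows that $\Delta_{(j-1)m+1}$ is the response to $P$ of the filter $s/(s+\omega)^m$. Its impulse response has $L^1$ norm at most $2\omega^{1-m}$, so
$$
|\Delta_{(j-1)m+1}|\le24a_jh\,\omega^{1-m}\le2^{-Jm}a_j\le a_{j-1}.
$$
This is the assumption needed for channel $j-1$. For $j=1$ it is the bound on $\Delta_1$. ◁
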